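\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Many more sums than differences:\\ reversal principles for cardinality and entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far can sums outnumber differences, for finite sets or for i.i.d.\ random variables? We show that every finite example in the integers in which differences dominate can be converted, at an explicit cost, into one in which sums dominate. This gives finite sets $A\subset\mZ$ with $|A+A|>|A-A|^{1.175}$. The best earlier exponent known to us is $1.0306$, and no exponent can exceed $4/3$. It also gives i.i.d.\ integer-valued random variables with $H(X+Y)>1.115\,H(X-Y)$. For finitely supported i.i.d.\ integer-valued variables, we describe the closed cone generated by the triples $(H(X),H(X+Y),H(X-Y))$ in terms of the two best constants in the doubling-difference inequality. In particular, these constants determine the best constants in the entropy Freiman-Pigarev inequality; their exact values are left open. Finally, $H(X+Y)>H(X-Y)$ is possible for i.i.d.\ variables in $\mZ/m\mZ$ exactly when $m\geq4$.
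\end{abstract}

\section{Introduction}

For a finite subset $A$ of an abelian group, let $A\pm A=\{a\pm b: a,b\in A\}$. For a discrete random variable $X$, let $H(X)$ be its Shannon entropy, with logarithms to base $e$. Entropy plays for random variables the role that log-cardinality plays for sets. Each question about $|A+A|$ and $|A-A|$ therefore has a companion about $H(X+Y)$ and $H(X-Y)$, where $X,Y$ are i.i.d. This point of view was developed by Ruzsa \cite{Ruz09} and Tao \cite{Tao10}.

Because $a+b=b+a$, one expects a set to have more differences than sums. Sets with more sums than differences (MSTD sets) were nevertheless found by Conway and by Marica \cite{Mar69} (see \cite{Nat07} for the history), and Stein \cite{Ste73} showed that $|A+A|/|A-A|$ is unbounded. The right scale for the comparison is that of exponents. Freiman and Pigarev \cite{FP73} proved that
\begin{align}\label{eq:FP}
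|A-A|^{3/4}\leq|A+A|\leq|A-A|^{4/3},
\end{align}
and one would like to know the numbers
$$
\rho_+=\sup_A\frac{\log|A+A|}{\log|A-A|},\qquad \rho_-=\sup_A\frac{\log|A-A|}{\log|A+A|},
$$
where $A$ runs over finite sets of at least two integers.

The known examples in the two directions are of very different strength. Hennecart, Robert and Yudin \cite{HRY99} used the lattice points of a simplex to show that
\begin{align}\label{eq:HRY}
\rho_-\geq\frac{\log(1+\sqrt2)}{\log 2}=1.2715\ldots,
\end{align}
which is not far from $4/3$. For $\rho_+$, an example in \cite{FP73} gives $\log 59/\log 55\approx1.0175$. The largest value that we know of in the literature is about $1.0306$, due to Penman and Wells \cite{PW13}. Recently Lin and Li \cite{LL26} proved that the exponent $2$ in the related inequality $|A+A|/|A|\leq(|A-A|/|A|)^2$ is optimal. However, their sets are very large compared with their doubling constants, and for them $\log|A+A|/\log|A-A|$ tends to about $1.013$.

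For i.i.d.\ discrete random variables, the doubling-difference inequality of Madiman \cite{Mad08}, Ruzsa \cite{Ruz09} and Tao \cite{Tao10} states that
\begin{align}\label{eq:DD}
\frac12\leq\frac{H(X+Y)-H(X)}{H(X-Y)-H(X)}\leq2.
\end{align}
Abbe, Li and Madiman \cite{ALM17} deduced from it the entropy analogue of \eqref{eq:FP}. They noted that if $2$ could be replaced by $\alpha$ in \eqref{eq:DD}, then $4/3$ could be replaced by $2\alpha/(\alpha+1)$ in that analogue. They also showed that $H(X+Y)>H(X-Y)$ is impossible in $\mZ/3\mZ$ but possible in $\mZ$ and $\mZ/12\mZ$, and asked for the smallest cyclic group in which it can occur.

The purpose of this note is to show that examples with few sums can be reversed, so as to become examples with few differences. For sets, we prove that
$$
\rho_+\geq\frac{3\rho_--2}{2\rho_--1}>1.175.
$$
This multiplies the known excess of $\rho_+$ over $1$ by more than five, and takes it past the midpoint between $1$ and $4/3$. The construction is a union of two pieces, and it works because the size of a sumset is governed by the best pair of pieces. Entropy is governed by the typical pair, so it needs a different construction, in which almost all pairs of pieces are reversed at once. We obtain one from the tangent lines of a conic over a finite field. It shows that the ratio in \eqref{eq:DD} can exceed $1.26$, and that $H(X+Y)/H(X-Y)$ can exceed $1.115$. We do not determine the optimal value of any of these constants.

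Several ingredients come from earlier work. The simplex is that of \cite{HRY99}, and Cartesian powers and base expansions are used as in \cite{Ste73,ALM17}. A union of differently shaped pieces in a product group also underlies \cite{LL26}. There the starting point is a set that already has more sums than differences, whereas ours has fewer. Random linear maps are used in the standard way of \cite{SW73,ILL89}. Our equivalence between the two kinds of entropy inequality is analogous to one found by Pohoata and Zakharov \cite{PZ24} for the arithmetic Kakeya problem, where the variables are dependent.

The rest of the note is arranged as follows. Section~\ref{sec:sets} treats sets, and shows in addition that every large cyclic group has an additive basis with polynomially few differences. Section~\ref{sec:cyclic} answers the question of \cite{ALM17} on cyclic groups. Section~\ref{sec:cone} describes the achievable triples of entropies, and shows that the passage from $\alpha$ to $2\alpha/(\alpha+1)$ loses nothing. Section~\ref{sec:twist} contains the reversal principle for entropy.

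\section{Comparing sizes of sumsets and difference sets}\label{sec:sets}

If $A\subset\mZ^r$ is finite and $M$ is large, the homomorphism $x\mapsto x_1+Mx_2+\cdots+M^{r-1}x_r$ is injective on each of $A$, $A+A$ and $A-A$. Thus any example in $\mZ^r$, whether a finite set or a finitely supported distribution, gives an example in $\mZ$ with the same three cardinalities or entropies. We use this throughout without further comment.

\subsection{Reversing a set}

Suppose that $B$ has few sums and many differences. Then the pair $B,-B$ has many sums and few differences. The union $B\cup(-B)$ is symmetric, so it shows no such effect: its difference set still contains $B-B$. The remedy is to thicken the two pieces in independent directions. Combinations of the two pieces then gain two factors, while combinations within one piece gain only one.

\begin{lemma}\label{lem:union}
Let $B\subset\mZ^r$ be finite and nonempty, let $k\geq1$ and $I=\{1,\ldots,k\}$, and put
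$$
A=\bigl(I\times\{0\}\times B\bigr)\cup\bigl(\{0\}\times I\times(-B)\bigr)\subset\mZ^{r+2}.
$$
Then $|A|=2k|B|$ and
$$
|A+A|\geq k^2|B-B|,\qquad |A-A|\leq 2k^2|B+B|+4k|B-B|.
$$
\end{lemma}

\begin{proof}
Call the two pieces $P$ and $Q$; they are disjoint. We have
$$
P+Q=I\times I\times(B-B),\qquad P-Q=I\times(-I)\times(B+B).
$$
The set $Q-P$ has the same size as $P-Q$. Each of $P-P$ and $Q-Q$ has $(2k-1)|B-B|$ elements.
\end{proof}

Write $S=|B+B|$ and $D=|B-B|$, and suppose that $D\geq S$. The choice $k=\lceil D/S\rceil\leq 2D/S$ gives
\begin{align}\label{eq:balanced}
|A+A|\geq \frac{D^3}{S^2},\qquad |A-A|\leq\frac{16D^2}{S}.
\end{align}
Up to an absolute constant, the ratio $D/S$ has been turned upside down.

\subsection{The Freiman-Pigarev exponent}

We include the computation behind \eqref{eq:HRY}, since it will be needed in a specific form.

\begin{lemma}[\cite{HRY99}]\label{lem:simplex}
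Let $B_n=\{x\in\mZ^{2n}: x_i\geq0,\ \sum_ix_i\leq n\}$. Then
$$
|B_n+B_n|=2^{4n+o(n)},\qquad |B_n-B_n|=(1+\sqrt2)^{4n+o(n)}.
$$
\end{lemma}

\begin{proof}
The sumset consists of the nonnegative integer vectors with coordinate sum at most $2n$, so it has $\binom{4n}{2n}$ elements.

The difference set contains every vector with exactly $j$ positive entries, of total at most $n$, and exactly $j$ negative entries, of total at least $-n$. There are $\binom{2n}{2j}\binom{2j}{j}\binom{n}{j}^2$ such vectors. For $j=\lfloor\xi n\rfloor$, the logarithm of this number is
$$
4n\bigl(-\xi\log\xi-(1-\xi)\log(1-\xi)+\xi\log\sqrt2\bigr)+o(n).
$$
At $\xi=\sqrt2/(1+\sqrt2)$ it equals $4n\log(1+\sqrt2)+o(n)$. Conversely, every difference has $\ell_1$ norm at most $2n$. With $y=\sqrt2-1$, this gives
$$
|B_n-B_n|\leq y^{-2n}\sum_{z\in\mZ^{2n}}y^{\|z\|_1}=\left(\frac{1+y}{y(1-y)}\right)^{2n}=(1+\sqrt2)^{4n}.
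$$
\end{proof}

\begin{thm}\label{thm:sets}
We have
$$
\rho_+\geq\frac{3\rho_--2}{2\rho_--1}\geq\rho_*:=\frac{3\log(1+\sqrt2)-2\log2}{2\log(1+\sqrt2)-\log2}=1.1759\ldots
$$
In particular, there are arbitrarily large finite sets $A\subset\mZ$ with $|A+A|>|A-A|^{1.175}$.
\end{thm}

\begin{proof}
Let $B\subset\mZ$ have $D\geq S>1$, and write $D=S^\rho$. The Cartesian power $B^n$ has $S^n$ sums and $D^n$ differences. Applying \eqref{eq:balanced} to it and letting $n\to\infty$, we obtain
$$
\rho_+\geq\frac{3\log D-2\log S}{2\log D-\log S}=\frac{3\rho-2}{2\rho-1}.
$$
The right side is continuous and increasing for $\rho\geq1$, so the first inequality follows. The second follows from Lemma~\ref{lem:simplex}. Cartesian powers of any one example give arbitrarily large examples.
\end{proof}

\begin{remark}
Even $B=\{0,1,3\}$, which has $6$ sums and $7$ differences, gives the bound $\rho_+\geq\log(343/36)/\log(49/6)>1.073$.
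\end{remark}

\begin{remark}
Ruzsa \cite{Ruz92} showed that a set can have nearly the maximal number of sums and yet at most $|A|^{2-c}$ differences, for some $c>0$. In the opposite direction, Cutler, Pebody and Sarkar \cite{CPS24} found for every $\e>0$ a set $B$ with $|B-B|\geq|B|^{2-\e}$ and $|B+B|\leq|B|^{1.7354+\e}$. We may assume that $B$ is large by taking powers. Lemma~\ref{lem:union} with $k=\lceil|B|^{0.2646}\rceil$ then gives, for every $\e>0$, a set with
$$
|A+A|\geq|A|^{2-\e},\qquad|A-A|\leq|A|^{1.791}.
$$
\end{remark}

\subsection{Additive bases with few differences}

\begin{thm}\label{thm:basis}
As $m\to\infty$, there are sets $A\subset\mZ/m\mZ$ with
$$
A+A=\mZ/m\mZ,\qquad|A-A|\leq m^{1/\rho_*+o(1)}.
$$
In particular, $|A-A|\leq m^{0.851}$ can be achieved for every sufficiently large $m$.
\end{thm}

\begin{proof}
Let $A_n$ be obtained from $B_n$ as in \eqref{eq:balanced}, and let $E_n=I\times I\times(B_n-B_n)\subset A_n+A_n$. With $c=12\log(1+\sqrt2)-8\log2$, Lemma~\ref{lem:simplex} gives
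$$
\log|E_n|=cn+o(n),\qquad \log|A_n-A_n|\leq cn/\rho_*+o(n).
$$
Choose a prime $p\in[m,2m]$ and the least $n$ with $|E_n|\geq p$. Then $|E_n|=p^{1+o(1)}$.

Two points of $E_n$ differ by at most $\max\{k,2n\}$ in each coordinate. This is less than $p$ for large $m$, because $k^2\leq|E_n|$. Hence a uniformly random homomorphism $\phi:\mZ^{2n+2}\to\mF_p$ identifies two distinct points of $E_n$ with probability $1/p$. We can therefore fix $\phi$ so that at most $|E_n|+|E_n|^2/p\leq2|E_n|^2/p$ ordered pairs of points of $E_n$ have the same image. By the Cauchy-Schwarz inequality, $|\phi(E_n)|\geq p/2$.

A given point of $\mF_p$ is missed by $\lfloor\log_2p\rfloor+1$ independent random translates of $\phi(E_n)$ with probability less than $1/p$. So there is a set $F\ni0$ with $|F|\leq\log_2p+2$ and $\phi(E_n)+F=\mF_p$. The set $A'=\phi(A_n)+F$ satisfies
$$
A'+A'=\mF_p,\qquad|A'-A'|\leq|F|^2|A_n-A_n|\leq m^{1/\rho_*+o(1)}.
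$$
Finally, let $A''$ consist of the integers in $[0,2p)$ whose residues lie in $A'$. For each integer $x\in[p,2p)$, either $x$ or $x-p$ is a sum of two elements of $A''\cap[0,p)$. Thus $A''+A''$ contains $p\geq m$ consecutive integers. Also $|A''-A''|\leq4|A'-A'|$. The reduction of $A''$ modulo $m$ is the required set.
\end{proof}

\section{Comparing entropies}

From now on, all random variables have finite support.

\subsection{Small cyclic groups}\label{sec:cyclic}

We begin with the qualitative question. The smallest cyclic group containing an MSTD set has order $12$ (see \cite{ALM17}), but for entropy the phenomenon starts much earlier.

\begin{thm}\label{thm:cyclic}
There exist i.i.d.\ random variables $X,Y$ in $\mZ/m\mZ$ with $H(X+Y)>H(X-Y)$ if and only if $m\geq4$.
\end{thm}

\begin{proof}
For $m\leq2$ sums and differences coincide. For $m=3$, the inequality $H(X+Y)\leq H(X-Y)$ is \cite[Theorem~1]{ALM17}.

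Let $m\geq4$. Write $\omega=2\pi x/m$, and let $\langle\cdot\rangle$ denote the average over $x\in\mZ/m\mZ$. Given small complex numbers $z_j$, $1\leq j<m/2$, choose square roots $c_j$ of them, and let $X$ have mass function $\frac1m(1+2\,\mathrm{Re}\sum_jc_je^{ij\omega})$. Then $X\pm Y$ has mass function $(1+u_\pm)/m$, where
$$
u_+=2\,\mathrm{Re}\sum_jz_je^{ij\omega},\qquad u_-=2\sum_j|z_j|\cos j\omega.
$$
Therefore $\Delta:=H(X+Y)-H(X-Y)=\Phi(u_-)-\Phi(u_+)$, where
$$
\Phi(u)=\langle(1+u)\log(1+u)\rangle=\sum_{k\geq2}\frac{(-1)^k}{k(k-1)}\langle u^k\rangle.
$$
In the three cases below, $a,b>0$ are small, and the unspecified $z_j$ are zero.

If $m$ is even, take $z_1=ae^{i\pi/m}$. The moments of $u_+$ and $u_-$ agree below order $m$, and $\langle u_-^m\rangle-\langle u_+^m\rangle=4a^m$. Hence $\Delta=4a^m/(m(m-1))+O(a^{m+1})>0$.

If $m\geq7$, take $z_1=a$ and $z_3=-b$. For fixed $a$ and $b\to0$,
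$$
\Delta=4b\,\langle\cos3\omega\cdot\log(1+2a\cos\omega)\rangle+O(b^2).
$$
Expanding the logarithm shows that the average is $a^3/3+O(a^4)$. So $\Delta>0$ if first $a$ and then $b$ is chosen small enough.

If $m=5$, take $z_1=ae^{i\pi/5}$ and $z_2=be^{2i\pi/5}$ with $b=a^2/3$. The moment $\langle u_\pm^k\rangle$ is a sum over the $k$-tuples from $\{\pm1,\pm2\}$ whose total is divisible by $5$. Tuples with total $0$ contribute equally for $u_+$ and $u_-$, and those with total $\pm5$ contribute with opposite signs. Among tuples with nonzero total, those of order $a^5$ are the orderings of $\pm(1,2,2)$, $\pm(1,1,1,2)$ and $\pm(1,1,1,1,1)$, and all others have higher order. Thus
$$
\Delta=4\left(-\frac{3ab^2}{6}+\frac{4a^3b}{12}-\frac{a^5}{20}\right)+O(a^6)=\frac{a^5}{45}+O(a^6)>0.
$$
\end{proof}

\subsection{Achievable triples}\label{sec:cone}

To i.i.d.\ integer-valued $X,Y$ we attach the triple
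$$
(h,s,d)=\bigl(H(X),\ H(X+Y)-H(X),\ H(X-Y)-H(X)\bigr).
$$
Let $\cC\subset\mR^3$ be the closure of the set of nonnegative multiples of such triples. Triples add when independent variables are placed side by side, so $\cC$ is a convex cone. If $X$ is not constant, then $s,d>0$. We define
$$
\alpha_+=\sup\frac sd,\qquad\alpha_-=\sup\frac ds,
$$
with suprema over nonconstant $X$. By \eqref{eq:DD}, and by considering symmetric distributions, both lie in $[1,2]$.

We need two tools. The first says that side information does not enlarge $\cC$.

\begin{lemma}\label{lem:side}
Let $Z$ take values in $\mZ^r$, let $U$ be jointly distributed with $Z$, and let $(Z',U')$ be an independent copy of $(Z,U)$. Then
$$
\bigl(H(Z|U),\ H(Z+Z'|U,U')-H(Z|U),\ H(Z-Z'|U,U')-H(Z|U)\bigr)\in\cC.
$$
\end{lemma}

\begin{proof}
Draw $U$, and let $X\in\mZ^{rN}$ consist of $N$ conditionally independent copies of $Z$ given $U$. Obtain $Y$ from $U'$ in the same way. Then $X,Y$ are i.i.d. Conditioning on $U$ or on $(U,U')$ changes an entropy by at most $2H(U)$, so
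$$
H(X)=NH(Z|U)+O(1),\qquad H(X\pm Y)=NH(Z\pm Z'|U,U')+O(1).
$$
Divide by $N$ and let $N\to\infty$.
\end{proof}

The second tool is a standard fact about hashing (cf.\ \cite{SW73,ILL89}). For $r>0$, a \emph{random form of rate $r$} is a uniformly random homomorphism $\mZ^n\to\mF_q$, where $q$ is the least prime that is at least $e^{rn}$. A random form of rate $0$ is the map to the trivial group. A superscript $n$ on a random variable denotes a vector of $n$ independent copies.

\begin{lemma}\label{lem:hash}
Let $T$ be integer-valued and jointly distributed with $V$. Let $L$ be a random form of rate $r$, or a pair of independent random forms whose rates add up to $r$. Then, with the entropy computed for each fixed $L$,
$$
\frac1nH(L(T^n)\,|\,V^n)\longrightarrow\min\{r,H(T|V)\}
$$
in probability as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $Q$ be the size of the target of $L$, so that $\log Q=rn+O(1)$. For every $L$, the entropy in question is at most $\min\{\log Q,nH(T|V)\}$. It therefore suffices to prove a matching lower bound for its mean.

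For large $n$, two distinct points in the support of $T^n$ have the same image with probability $1/Q$. Write $p(x|v)=\mP(T^n=x\,|\,V^n=v)$. For $(x,v)$ in the support, the mean over $L$ of $\mP(L(T^n)=L(x)\,|\,V^n=v)$ is at most $p(x|v)+1/Q$. By Jensen's inequality,
\begin{align*}
\mE_L\,H(L(T^n)\,|\,V^n)&\geq-\mE\log\bigl(p(T^n|V^n)+1/Q\bigr)\\
&\geq\mE\min\{-\log p(T^n|V^n),\ \log Q\}-\log2.
\end{align*}
By the law of large numbers, the last expression is $n\min\{H(T|V),r\}+o(n)$.
\end{proof}

Since the convergence is in probability, one sequence of forms can be fixed for which finitely many such limits hold simultaneously.

We can now show that $H(X)$ is constrained only by the trivial bound $H(X\pm Y)\leq2H(X)$, once the two increments $s$ and $d$ are given.

\begin{thm}\label{thm:cone}
We have
$$
\cC=\{(h,s,d):\ 0\leq s\leq h,\quad 0\leq d\leq h,\quad s\leq\alpha_+d,\quad d\leq\alpha_-s\}.
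$$
\end{thm}

\begin{proof}
Every point of $\cC$ satisfies the stated inequalities. For the converse, let $(h,s,d)$ be the triple of some $X$, and put $t=h-\max\{s,d\}$. Since $H(X|X+Y)=h-s$ and $H(X|X-Y)=h-d$ are both at least $t$, Lemma~\ref{lem:hash} provides forms $L$ of rate $t$ with
$$
H(L(X^n))=nt+o(n),\qquad H(L(X^n)\,|\,X^n\pm Y^n)=nt+o(n).
$$
Take $U=L(X^n)$ and $U'=L(Y^n)$ as side information. Then $H(X^n|U)=n(h-t)+o(n)$. By linearity, $X^n\pm Y^n$ and $U$ determine $U'$. Hence
\begin{align}
H(X^n\pm Y^n\,|\,U,U')&=H(X^n\pm Y^n)+H(U\,|\,X^n\pm Y^n)-2H(U)\label{eq:slice}\\
&=nH(X\pm Y)-nt+o(n).\nonumber
\end{align}
Lemma~\ref{lem:side} now shows that $(\max\{s,d\},s,d)\in\cC$.

By placing several copies of two distributions side by side, we see that the attained ratios $s/d$ are dense in $[1/\alpha_-,\alpha_+]$. As $\cC$ is a closed cone, it contains $(\max\{s,d\},s,d)$ for all $s,d\geq0$ with $s\leq\alpha_+d$ and $d\leq\alpha_-s$. The uniform distribution on $\{1,\ldots,N\}$ has $h=\log N$ and $s,d\leq\log2$, so $(1,0,0)\in\cC$. Adding multiples of this vector gives all the remaining points.
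\end{proof}

\begin{corol}\label{cor:FP}
With suprema over nonconstant i.i.d.\ integer-valued $X,Y$ of finite support,
$$
\sup\frac{H(X+Y)}{H(X-Y)}=\frac{2\alpha_+}{\alpha_++1},\qquad\sup\frac{H(X-Y)}{H(X+Y)}=\frac{2\alpha_-}{\alpha_-+1}.
$$
\end{corol}

\begin{proof}
The first supremum is that of $(h+s)/(h+d)$ over $\cC\setminus\{0\}$. We may assume that $s\geq d$. The ratio is then largest when $h=s$ and $s=\alpha_+d$. The second supremum is treated in the same way.
\end{proof}

\begin{remark}
The upper bounds in Corollary~\ref{cor:FP} are the observation from \cite{ALM17} recalled in the introduction. The lower bounds say that, on the integers, improving the entropy Freiman-Pigarev inequality and improving \eqref{eq:DD} are the same problem.
\end{remark}

\subsection{Reversing a distribution}\label{sec:twist}

The union in Lemma~\ref{lem:union} does not help for entropy. Two independent samples fall in the same piece at least half of the time, and this cancels the gain from the other pairs. We need many pieces, such that any two of them carry a given coordinate with opposite signs. Signs cannot be assigned in this way to even three pieces. It becomes possible if each pair of pieces reads the coordinate in its own quotient group.

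Let $q$ be a prime. For $a\in\mF_q$, consider a point of a conic in $\mF_q^3$ and the tangent direction there:
$$
v_a=(1,a,a^2),\qquad w_a=(0,1,2a).
$$

\begin{lemma}\label{lem:conic}
For $a\neq a'$, there is a linear form $\ell$ on $\mF_q^3$ whose kernel is the plane spanned by $v_a$ and $v_{a'}$, and which satisfies $\ell(w_a)=1$ and $\ell(w_{a'})=-1$.
\end{lemma}

\begin{proof}
Take $\ell(z_0,z_1,z_2)=\bigl(aa'z_0-(a+a')z_1+z_2\bigr)/(a-a')$. It vanishes on the linearly independent vectors $v_a$ and $v_{a'}$, and has the stated values on $w_a$ and $w_{a'}$.
\end{proof}

The next theorem exchanges addition and subtraction in one coordinate of a random vector. The cost is an amount $\theta$, added to both increments.

\begin{thm}\label{thm:twist}
Let $(W,T)$ take values in $\mZ^2$, let $(W',T')$ be an independent copy, and put $h=H(W,T)$. Suppose that $t,\theta\geq0$ satisfy, for both choices of sign,
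\begin{align}\label{eq:hyp}
t\leq H(T\,|\,W\pm W',\,T\mp T'),\qquad H(T\mp T'\,|\,W\pm W')\leq t+\theta.
\end{align}
Then
$$
\bigl(h-t+\theta,\ \ H(W+W',T-T')-h+\theta,\ \ H(W-W',T+T')-h+\theta\bigr)\in\cC.
$$
\end{thm}

\begin{proof}
Since $\cC$ is closed, we may assume that $\theta>0$. The hypotheses imply that $t\leq H(T)$ and that
$$
H(T|W)=H(T-T'\,|\,W,W',T')\leq H(T-T'\,|\,W+W')\leq t+\theta.
$$
Write $P_\pm=W^n\pm W'^n$ and $N_\pm=T^n\mp T'^n$. By Lemma~\ref{lem:hash}, we can fix forms $L_0$ of rate $t$ and $L_1:\mZ^n\to\mF_q$ of rate $\theta$ such that, with $L=(L_0,L_1)$,
\begin{align}
H(L_0(T^n))&=nt+o(n), & H(L_0(T^n)\,|\,P_\pm,N_\pm)&=nt+o(n),\label{eq:unif}\\
H(T^n\,|\,W^n,L(T^n))&=o(n), & H(N_\pm\,|\,P_\pm,L(N_\pm))&=o(n).\label{eq:decode}
\end{align}
Here $\log q=n\theta+O(1)$.

Let $a$ and $R$ be uniform on $\mF_q$, independent of each other and of $(W^n,T^n)$. Define
$$
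Z=\bigl(W^n,\ L_1(T^n)\,w_a+R\,v_a\bigr)\in\mZ^n\times\mF_q^3,\qquad V=L_0(T^n),\qquad U=(a,V).
$$
Primes denote an independent copy of all these variables. Since $v_a$ and $w_a$ are linearly independent, \eqref{eq:unif} and \eqref{eq:decode} give
\begin{align}\label{eq:Z}
H(Z|U)=\log q+H(W^n,L(T^n))-H(V)=n(h-t+\theta)+o(n).
\end{align}

Now fix values $a\neq a'$, and take $\ell$ from Lemma~\ref{lem:conic}. The vector $Rv_a\pm R'v_{a'}$ is uniform on $\ker\ell$ and independent of $(W^n,T^n,W'^n,T'^n)$. So the second component of $Z\pm Z'$ is uniform on a coset of $\ker\ell$. This coset is specified by the value
$$
\ell\bigl(L_1(T^n)\,w_a\pm L_1(T'^n)\,w_{a'}\bigr)=L_1(T^n)\mp L_1(T'^n)=L_1(N_\pm).
$$
This is where the sign is reversed. The event $a=a'$ has probability $1/q$, and all the entropies involved are $O(n)$. It follows that
$$
H(Z\pm Z'\,|\,U,U')=2\log q+H(P_\pm,L_1(N_\pm)\,|\,V,V')+o(n).
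$$
The pair $(V,V')$ determines $L_0(N_\pm)$. By \eqref{eq:decode}, we may therefore replace $L_1(N_\pm)$ by $N_\pm$ at a cost of $o(n)$. As in \eqref{eq:slice},
$$
H(P_\pm,N_\pm\,|\,V,V')=H(P_\pm,N_\pm)+H(V\,|\,P_\pm,N_\pm)-2H(V).
$$
Using \eqref{eq:unif}, we conclude that
\begin{align}\label{eq:ZZ}
H(Z\pm Z'\,|\,U,U')=n\bigl(H(W\pm W',T\mp T')-t+2\theta\bigr)+o(n).
\end{align}

It remains to pass to the integers. Replace the three coordinates of $Z$ in $\mF_q$ by their representatives in $\{0,\ldots,q-1\}$. This does not change $H(Z|U)$. The residue of a sum, or of a difference, of two representatives leaves at most two possibilities for its integer value. So the entropies in \eqref{eq:ZZ} change by at most $3\log2$. Apply Lemma~\ref{lem:side} with \eqref{eq:Z} and \eqref{eq:ZZ}, divide by $n$, and let $n\to\infty$.
\end{proof}

A first consequence is that every example can be reversed, even one in which the two variables have different distributions.

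\begin{corol}\label{cor:general}
Let $X,Y$ be independent and integer-valued, and not both constant. Put
$$
\bar h=\tfrac12\bigl(H(X)+H(Y)\bigr),\qquad s=H(X+Y)-\bar h,\qquad d=H(X-Y)-\bar h.
$$
If $s\leq d$, then $\alpha_+\geq 2d/(s+d)$. In particular, $\alpha_+\geq2\alpha_-/(\alpha_-+1)$.
\end{corol}

\begin{proof}
Take $W=X-Y$ and $T=X+Y$, so that $h=2\bar h$. Let $(X',Y')$ be an independent copy of $(X,Y)$, and put
$$
D_1=X-Y',\quad D_2=Y-X',\quad S_1=X+Y',\quad S_2=Y+X'.
$$
Then
\begin{align*}
(W+W',\,T-T')&=(D_1-D_2,\,D_1+D_2),\\
(W-W',\,T+T')&=(S_1-S_2,\,S_1+S_2).
\end{align*}
Since $(X,Y')$ is independent of $(Y,X')$, these pairs have entropies $h+2d$ and $h+2s$. We claim that \eqref{eq:hyp} holds with $t=\bar h-d$ and $\theta=2d$. Conditioning further on $Y$ gives
$$
H(T\,|\,D_1,D_2)\geq H(X|D_1)=t,\qquad H(T\,|\,S_1,S_2)\geq H(X|S_1)=\bar h-s\geq t.
$$
Also $H(D_1+D_2\,|\,D_1-D_2)\leq H(D_1)=t+\theta$ and $H(S_1+S_2\,|\,S_1-S_2)\leq H(S_1)\leq t+\theta$. Theorem~\ref{thm:twist} therefore gives a point of $\cC$ whose last two coordinates are $4d$ and $2s+2d$.
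\end{proof}

For a well-chosen example the cost $\theta$ is much smaller. In the next proof it equals the gap that is being reversed, just as $\log k$ does in \eqref{eq:balanced}.

\begin{thm}\label{thm:entropy}
We have $\alpha_+>1.26$. Consequently, there exist i.i.d.\ integer-valued random variables $X,Y$ of finite support with
$$
H(X+Y)>1.115\,H(X-Y).
$$
\end{thm}

\begin{proof}
Let $W$ take the values $-1,0,1$ with probabilities $\frac1{20},\frac{18}{20},\frac1{20}$, and let $T=W^2$. Then
$$
h=\frac9{10}\log\frac{10}9+\frac1{10}\log20=0.39439\ldots
$$
The pair $(W+W',T-T')$ determines $(W,W')$ unless $W+W'=0$. In that case the possibilities are $(0,0)$, $(1,-1)$ and $(-1,1)$, with probabilities $\frac{324}{400}$, $\frac1{400}$ and $\frac1{400}$. Hence
$$
H(W+W',T-T')=2h-\gamma,\qquad\gamma=\frac{324}{400}\log\frac{326}{324}+\frac2{400}\log326=0.03391\ldots
$$
The pair $(W-W',T+T')$ determines $(W,W')$ exactly up to the map $(W,W')\mapsto(-W',-W)$. This map preserves probabilities, and its fixed points are the pairs with $W+W'=0$. Hence
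$$
H(W-W',T+T')=2h-\beta,\qquad\beta=\frac{74}{400}\log2=0.12823\ldots
$$

We turn to the four entropies in \eqref{eq:hyp}. The event $T\neq T'$ has probability $\frac{72}{400}$, and it coincides with each of the events $|W+W'|=1$ and $|W-W'|=1$. On this event, $T$ is a fair bit given either $W+W'$ or $W-W'$. Off it, $T=T'$, and the common value is determined by $W\pm W'$ unless $W\pm W'=0$. In that last case it is $0$ or $1$ with weights $\frac{324}{400}$ and $\frac2{400}$. Therefore
\begin{align*}
H(T\,|\,W+W',T-T')&=H(T+T'\,|\,W-W')=\gamma-\tfrac2{400}\log2,\\
H(T\,|\,W-W',T+T')&=H(T-T'\,|\,W+W')=\beta-\tfrac2{400}\log2.
\end{align*}
So \eqref{eq:hyp} holds with $t=\gamma-\frac2{400}\log2$ and $\theta=\beta-\gamma$. Theorem~\ref{thm:twist} yields
$$
\alpha_+\geq\frac{h-\gamma+\theta}{h-\beta+\theta}=1+\frac{\beta-\gamma}{h-\gamma}=1.2616\ldots
$$
By Corollary~\ref{cor:FP}, the supremum of $H(X+Y)/H(X-Y)$ is at least $1.1156$.
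\end{proof}

\begin{remark}
Before reversal, the vector $(W,T)$ has $d/s=(h-\gamma)/(h-\beta)>1.35$, because $W$ is symmetric. Thus $\alpha_->1.35$, and $H(X-Y)/H(X+Y)$ can exceed $1.15$.
\end{remark}

\begin{remark}
Makkuva and Wu \cite[Proposition~1]{MW18} proved that the best constants in \eqref{eq:DD} are the same for Shannon entropy on $\mZ$ and for differential entropy on $\mR$. So the ratio in \eqref{eq:DD} can also exceed $1.26$ for differential entropy.
\end{remark}

\begin{remark}
For a channel over $\mF_p$ with additive noise $X$, the quantity $H(X+\lambda Y)-H(X)$ is the spread of the first polarization step with kernel $\bigl[\begin{smallmatrix}1&0\\\lambda&1\end{smallmatrix}\bigr]$. Over $\mF_3$, the choice $\lambda=-1$ always maximizes it \cite{ALM17}. By Theorem~\ref{thm:cyclic}, for every prime $p\geq5$ there is a noise distribution for which $\lambda=1$ gives a larger spread than $\lambda=-1$. For all large $p$, reducing an example from Theorem~\ref{thm:entropy} modulo $p$ shows that the spread can be larger by a factor of more than $1.26$.
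\end{remark}

In summary, the known lower bounds for the advantage of sums over differences are now comparable to those for the advantage of differences over sums, for both cardinality and entropy. Both reversals have a cost, and we do not know whether it can be avoided, that is, whether $\rho_+=\rho_-$ or $\alpha_+=\alpha_-$.

\begin{thebibliography}{99}

\bibitem{ALM17}
E.~Abbe, J.~Li, and M.~Madiman.
\newblock Entropies of weighted sums in cyclic groups and an application to polar codes.
\newblock {\em Preprint, {\tt arXiv:1512.00135}}, 2015.

\bibitem{CPS24}
J.~Cutler, L.~Pebody, and A.~Sarkar.
\newblock Sums, differences and dilates.
\newblock {\em Preprint}, 2024.

\bibitem{FP73}
G.~A. Freiman and V.~P. Pigarev.
\newblock The relation between the invariants $R$ and $T$.
\newblock In {\em Number-theoretic studies in the Markov spectrum and in the structural theory of set addition (Russian)}, pages 172--174. Kalinin. Gos. Univ., Moscow, 1973.

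\bibitem{HRY99}
F.~Hennecart, G.~Robert, and A.~Yudin.
\newblock On the number of sums and differences.
\newblock {\em Ast\'erisque}, 258:173--178, 1999.

\bibitem{ILL89}
R.~Impagliazzo, L.~A. Levin, and M.~Luby.
\newblock Pseudo-random generation from one-way functions.
\newblock In {\em Proc. 21st ACM Symp. Theory of Computing}, pages 12--24, 1989.

\bibitem{LL26}
H.~Lin and S.~Li.
\newblock Settling the optimal exponent relating sumsets and difference sets.
\newblock {\em Preprint, {\tt arXiv:2607.27199}}, 2026.

\bibitem{Mad08}
M.~Madiman.
\newblock On the entropy of sums.
\newblock In {\em Proc. IEEE Inform. Theory Workshop}, pages 303--307. Porto, Portugal, 2008.

\bibitem{MW18}
A.~V. Makkuva and Y.~Wu.
\newblock Equivalence of additive-combinatorial linear inequalities for Shannon entropy and differential entropy.
\newblock {\em Preprint, {\tt arXiv:1601.07498}}, 2016.

\bibitem{Mar69}
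J.~Marica.
\newblock On a conjecture of Conway.
\newblock {\em Canad. Math. Bull.}, 12:233--234, 1969.

\bibitem{Nat07}
M.~B. Nathanson.
\newblock Problems in additive number theory. I.
\newblock In {\em Additive combinatorics}, volume~43 of {\em CRM Proc. Lecture Notes}, pages 263--270. Amer. Math. Soc., Providence, RI, 2007.

\bibitem{PW13}
D.~Penman and M.~Wells.
\newblock On sets with more restricted sums than differences.
\newblock {\em Integers}, 13:A57, 2013.

\bibitem{PZ24}
C.~Pohoata and D.~Zakharov.
\newblock Generalized arithmetic Kakeya.
\newblock {\em Preprint}, 2024.

\bibitem{Ruz92}
I.~Z. Ruzsa.
\newblock On the number of sums and differences.
\newblock {\em Acta Math. Hungar.}, 59(3-4):439--447, 1992.

\bibitem{Ruz09}
I.~Z. Ruzsa.
\newblock Sumsets and entropy.
\newblock {\em Random Struct. Alg.}, 34(1):1--10, 2009.

\bibitem{SW73}
D.~Slepian and J.~K. Wolf.
\newblock Noiseless coding of correlated information sources.
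\newblock {\em IEEE Trans. Inform. Theory}, 19(4):471--480, 1973.

\bibitem{Ste73}
S.~K. Stein.
\newblock The cardin
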